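# THE ORDER OF SMOOTHNESS OF THE NEWTON FLOW ON A POLYTOPE

Claude

*Autonomous unpublished manuscript*

We determine the order of smoothness, up to the boundary, of the Newton vector field of the logarithmic barrier function of a compact polytope with nonempty interior. This answers a question of Dedieu and Shub. Exactly three cases occur: on the closed polytope the field is real analytic, or $C^{2,1}$ but not $C^3$, or $C^{1,1}$ but not $C^2$. Each case is characterized by explicit conditions on the defining inequalities. In all three cases the singular points are hyperbolic and the field has a $C^{1,1}$ linearization near them.

*Keywords*: Linear programming; central path; Newton vector field; degeneracy; boundary regularity; linearization.

## 1. Introduction

This paper is about the regularity of the vector field whose trajectories are the central paths of a polytope. Let $\mathcal P=\{x\in\mathbb R^n: Ax\ge b\}$ be compact with nonempty interior, and let $N$ be the Newton vector field of its logarithmic barrier function. According to [Dedieu & Shub, 2005], $N$ has a locally Lipschitz extension to $\mathbb R^n$. When exactly $d$ inequalities are active on each face of codimension $d$, they show that this extension is analytic near $\mathcal P$ and that its singular points are hyperbolic. In their Remark 4.1 they report knowing no nonanalytic example, and they ask how smooth $N$ is in general. Our aim is to answer this question at every point of every such polytope.

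The closest other work is [Megiddo & Shub, 1989], where the vector fields of the rescaling and barrier methods are shown to be differentiable on the closed polyhedron. The existence of a first derivative at the boundary therefore goes back to them. The limiting behavior of individual trajectories is understood without nondegeneracy assumptions [Adler & Monteiro, 1991], and each central path is analytic at its endpoint [Halická, 1999]. Much of the later work deals with the curvature of the paths [Dedieu *et al.*, 2005; Allamigeon *et al.*, 2018]. We know of no earlier determination of the higher regularity of the field itself.

Write $C^{k,1}$ for the class of $C^k$ maps whose derivatives of order $k$ are locally Lipschitz. We prove in Theorem 4.1 that $N$ is always $C^{1,1}$ on $\mathbb R^n$, and that $N$ has a global Lipschitz constant independent of $b$. Our main result is Theorem 5.1, which says exactly where on $\mathcal P$ the field is smoother than this. Its global form, Corollary 5.1, is the following alternative.

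- If each vertex lies on exactly $n$ distinct constraint hyperplanes, $N$ is analytic near $\mathcal P$.
- If this fails but every proper face is *balanced* (Definition 2.2), $N$ is $C^{2,1}$ on $\mathcal P$ and is not $C^3$.
- If some proper face is not balanced, $N$ is $C^{1,1}$ on $\mathcal P$ and is not $C^2$.

Thus three continuous derivatives force analyticity. Apart from repeated inequalities, the sufficient condition of Dedieu and Shub is also necessary. For hyperbolicity, on the other hand, their condition can be dropped. We prove this in Theorem 6.1, where we also construct a $C^{1,1}$ linearization at every singular point. Section 7 shows that all three cases occur, without redundant inequalities, in every dimension $n\ge3$.

We do not use the Lipschitz statement of [Dedieu & Shub, 2005]. It is deduced there from the assertion that a continuous rational function has locally bounded derivatives, which fails for $x^3y/(x^4+y^2)$. Theorem 4.1 supplies a proof of that statement.

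Three ideas are borrowed. Sorting the slacks by size, in Lemma 4.1, is an elementary form of the charts of [De Concini & Procesi, 1995]. The last step of Lemma 5.1 is a variant of the fact that a product of positive powers of real affine forms has only real critical points [Varchenko, 1995]; see also [Sanyal *et al.*, 2013] for the complex geometry of the gradient of the barrier. The linearization is built from the Legendre transform coordinates of [Bayer & Lagarias, 1989].

## 2. Degenerate Faces and Balanced Faces

Let $A$ be an $m\times n$ matrix of rank $n$ with nonzero rows $a_i^T$. Put $s_i(x)=a_i^Tx-b_i$, and let $\Omega$ be the set where no $s_i$ vanishes. On $\Omega$ we define

$$g=\sum_{i=1}^m\frac{a_i}{s_i},\qquad H=-Dg=\sum_{i=1}^m\frac{a_ia_i^T}{s_i^2},\qquad G=H^{-1},\qquad N=Gg .$$

Here $g$ is the gradient of $\sum\ln|s_i|$ and $N$ is the Newton vector field. Under affine changes of coordinates, $a_i$ and $g$ transform as covectors, $H$ as a quadratic form and $N$ as a vector field. We make such changes freely.

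Whenever $\mathcal P=\{x:Ax\ge b\}$ or one of its faces is mentioned, we assume that $\mathcal P$ is compact with nonempty interior. In that case $Av\ge0$ implies $v=0$. The other statements hold for every $b$.

A *flat* $X$ is a nonempty intersection of one or more of the hyperplanes $\{s_i=0\}$. We let $I=I(X)$ be the set of indices $i$ with $s_i=0$ on $X$, and $J$ its complement. We write $X^\circ$ for the set of points of $X$ where no $s_j$, $j\in J$, vanishes. The sums defining $g$ and $H$, restricted to $J$, are denoted by $g_J$ and $H_J$.

Faces are understood to be nonempty. The affine hull of a proper face $F$ is a flat $X$, and the relative interior of $F$ is $\operatorname{ri}F=\mathcal P\cap X^\circ$. Conversely, if $X^\circ$ meets $\mathcal P$, then $X$ is the affine hull of the face $\mathcal P\cap X$.

We use [Dedieu & Shub, 2005, Lemma 2.1]: the gradient of the logarithmic barrier of a compact polytope is an analytic diffeomorphism from its interior onto the whole space. This applies to $F$, inside $X$, with the barrier $\sum_{j\in J}\ln s_j$. The zero of that gradient is the *analytic center* $c_F$. A vertex is its own analytic center.

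**Definition 2.1.** An index $i\in I(X)$ is *free* if $a_i$ is not in the span of those $a_k$, $k\in I(X)$, which are not parallel to $a_i$. Otherwise it is *tied*. The flat $X$ is *nondegenerate* if all indices in $I(X)$ are free, that is, if the distinct constraint hyperplanes containing $X$ have linearly independent normals.

A proper face, and each point of its relative interior, is called nondegenerate when the affine hull of the face is. We also count $\mathcal P$ and its interior points as nondegenerate.

**Definition 2.2.** For a proper face $F$, let $W_F$ be the linear span of the vectors $g_J(x)$, $x\in\operatorname{ri}F$. The face is *balanced* if

$$W_F\cap\operatorname{span}\{a_i:i\in I\}\subset\operatorname{span}\{a_i: i\in I,\ i\text{ free}\}.$$

A nondegenerate face is balanced. A vertex $v$ with no free index is balanced if and only if $\sum_{j\in J}a_j/s_j(v)=0$.

*Remark 2.1.* The condition can be tested by linear algebra. Divide $J$ into classes, two indices being equivalent when their slacks are proportional on $X$, and fix $x_1\in\operatorname{ri}F$. The reciprocals of pairwise nonproportional affine functions are linearly independent, as one sees from their poles. Hence $W_F$ is spanned by the sums $\sum a_j/s_j(x_1)$ taken over the individual classes.

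We say that $N$ is $C^k$ on a relatively open set $U\subset\mathcal P$ when its derivatives of order at most $k$ extend continuously from $U\cap\operatorname{Int}\mathcal P$ to $U$. It is $C^{k,1}$ when those of order $k$ are moreover locally Lipschitz on $U$. Since $\mathcal P$ is convex, a field which is $C^k$ on $U$ has an *expansion of order $k$* at each $x_1\in U$: it differs from a polynomial map by $o(|x-x_1|^k)$ as $x\to x_1$ in $\operatorname{Int}\mathcal P$.

## 3. A Local Expression for the Newton Vector Field

Fix a flat $X$ of codimension $d$. In any linear relation among the $a_i$, $i\in I$, the terms belonging to a parallel class of free indices add up to zero. So the span of these vectors is the direct sum of one line for each free class and of the span of the tied vectors. It also follows that each tied vector lies in the span of the tied vectors not parallel to it.

We may therefore choose affine coordinates

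$$x=(u,y)\in\mathbb R^d\times\mathbb R^{n-d},\qquad u=(u',u''),\qquad X=\{u=0\},$$

in which each free $s_i$ is a multiple of a coordinate of $u'$, and the tied $s_i$ span the linear forms in $u''$. Primes will always refer to this splitting. When $d=n$, all blocks involving $y$ are absent.

For $i\in I$ write $s_i=\alpha_i^Tu$, and put

$$g_I(u)=\sum_{i\in I}\frac{\alpha_i}{s_i},\qquad H_I(u)=\sum_{i\in I}\frac{\alpha_i\alpha_i^T}{s_i^2},\qquad G_I=H_I^{-1}.$$

Then $H_I(u)u=g_I(u)$. The matrix $G_I$ is homogeneous of degree two. It is $O(|u|^2)$, because the $\alpha_i$ span $\mathbb R^d$ and $s_i=O(|u|)$. If $m_k$ is the size of the $k$th free class, then

$$G_I(u)=\operatorname{Diag}\big((u'_k)^2/m_k\big)\oplus G''(u''),\tag{1}$$

where $G''$ is formed in the same way as $G_I$ from the tied indices alone.

For the remaining constraints we write

$$g_J=\begin{pmatrix}h\\ \eta\end{pmatrix},\qquad H_J=\begin{pmatrix}B&C\\C^T&E\end{pmatrix},\qquad r=\begin{pmatrix}r_u\\ r_y\end{pmatrix}=g_J-H_J\begin{pmatrix}u\\0\end{pmatrix}.$$

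The block $E$ is positive definite because $A$ has rank $n$. Finally, let

$$L=\begin{pmatrix}\mathrm{id}\\-E^{-1}C^T\end{pmatrix},\qquad S=L^TH_JL=B-CE^{-1}C^T,\qquad \rho=L^Tr .$$

The functions $r,E^{-1},L,S,\rho$ are rational, and they are analytic near $X^\circ$. The matrix $S$ is positive semidefinite.

**Proposition 3.1.** *On $\Omega$ we have*

$$G=\begin{pmatrix}0&0\\0&E^{-1}\end{pmatrix}+LZL^T,\qquad N=\begin{pmatrix}u\\E^{-1}r_y\end{pmatrix}+LZ\rho,\tag{2}$$

*where $Z=(\mathrm{id}+G_IS)^{-1}G_I$. Near any point of $X^\circ$, $Z=G_I(u)+O(|u|^4)$. If $X$ is nondegenerate, $G$ and $N$ extend analytically to a neighborhood of $X^\circ$.*

*Proof.* The matrix $H$ is obtained from $H_J$ by adding $H_I$ to the block $B$. The Schur complement of $E$ in $H$ is $H_I+S$, whose inverse is $Z$. Block inversion gives the formula for $G$. From $H_Iu=g_I$ we get $g-H(u,0)=r$. Hence $N=(u,0)+Gr$, which is the second formula.

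The estimate for $Z$ follows from $G_I=O(|u|^2)$. If $X$ is nondegenerate, (1) shows that $G_I$ is a polynomial vanishing on $X$, so $Z$ is analytic near $X^\circ$. ■

Now let $X$ be the affine hull of a proper face $F$. We identify $\operatorname{ri}F$ with an open set of values of $y$, and write $c_F=(0,y_F)$. Expand

$$\rho(u,y)=\rho_0(y)+\rho_1(y)u+O(|u|^2).$$

By (2), the first block of $N$ is

$$N_u(u,y)=u+G_I(u)\rho_0(y)+G_I(u)\rho_1(y)u+O(|u|^4).\tag{3}$$

The next two lemmas describe the coefficients.

**Lemma 3.1.** *The face $F$ is balanced if and only if $\rho_0''$ vanishes identically on $\operatorname{ri}F$.*

*Proof.* The map $y\mapsto\eta(0,y)$ is the gradient of the barrier of $F$, so it is an analytic diffeomorphism of $\operatorname{ri}F$ onto $\mathbb R^{n-d}$. On $\operatorname{ri}F$ we can thus write $h=\varphi(\eta)$, with $\varphi$ analytic on $\mathbb R^{n-d}$. Since $D_yh=-C$ and $D_y\eta=-E$, we have $D\varphi=CE^{-1}$. Therefore

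$$\rho_0=h-CE^{-1}\eta=\varphi(\eta)-D\varphi(\eta)\eta .$$

This operation multiplies the term of degree $k$ in the Taylor series of $\varphi$ at $0$ by $1-k$. So $\rho_0''\equiv0$ if and only if the component $\varphi''$ is a linear map. For a vertex, this means $h''=0$.

The space $W_F$ is spanned by the vectors $(\varphi(\eta),\eta)$. Hence $\varphi''$ is linear if and only if, on $W_F$, the $u''$ component is a linear function of the $y$ component. Equivalently, every vector of $W_F$ with zero $y$ component has zero $u''$ component. This is Definition 2.2. ■

**Lemma 3.2.** *We have $\rho_1(y_F)=-2S(c_F)$. If $F$ is degenerate, the principal block $S''$ of $S(c_F)$ corresponding to $u''$ is not zero.*

*Proof.* At $c_F$ we have $r_y=\eta=0$. As the first block of $L$ is constant, the derivative of $L$ contributes nothing to that of $L^Tr$ at this point. At $u=0$, the derivative of $r$ in the direction $(v,0)$ is $-2H_J(v,0)$. Thus

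$$\rho_1(y_F)v=-2L^TH_J(v,0)=-2Sv.$$

Suppose that $F$ is degenerate and $S''=0$. Let $u''$ be the corresponding component of an interior point of $\mathcal P$, and put $w=L(c_F)(0,u'')$. Then $w^TH_J(c_F)w=0$, so $a_j^Tw=0$ for all $j\in J$. Moreover $a_i^Tw=0$ for free $i$, and $a_i^Tw>0$ for tied $i$. Hence $w\neq0$ and $Aw\ge0$, contradicting compactness. ■

## 4. The Extension Has a Lipschitz Derivative

The estimates of Sec. 3 need not be uniform as one approaches a smaller flat. We recover uniformity from the form of the denominator. By the Cauchy–Binet formula,

$$\Delta:=\det H\prod_{i=1}^ms_i^2=\sum_{|K|=n}(\det A_K)^2\prod_{l\notin K}s_l^2,\tag{4}$$

where $A_K$ consists of the rows indexed by $K$. Likewise, each cofactor of $H$ is a linear combination of products of $n-1$ factors $s_i^{-2}$ with distinct indices. So $\Delta G$ is a polynomial.

With $D_x=\operatorname{Diag}(s_i(x))$, the field $N$ solves $A^TD_x^{-2}AN=A^TD_x^{-2}(Ax-b)$. Cramer's rule and Cauchy–Binet show that $\Delta N$ is a polynomial too; it is written out in [Dedieu & Shub, 2005, Proposition 3.1]. Thus every partial derivative of an entry of $G$ or $N$ has the form $U/\Delta^\lambda$, with $U$ a polynomial and $\lambda$ a positive integer.

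For a flat $X=\{u=0\}$ and a polynomial $U$, let $\operatorname{ord}_XU$ be the least degree in $u$ of a monomial of $U$, with $\operatorname{ord}_X0=\infty$. This does not depend on the choice of affine coordinates. For rational functions put $\operatorname{ord}_X(U/V)=\operatorname{ord}_XU-\operatorname{ord}_XV$. By the quotient rule, a partial derivative lowers the order by at most one.

If $\phi\ne0$ is rational and $(u,y)$ is generic, then $\phi(\tau u,y)$ is asymptotic to a nonzero multiple of $\tau^{\operatorname{ord}_X\phi}$ as $\tau\to0$. Consequently, if $\phi=O(|u|^k)$ near one point of $X$, then $\operatorname{ord}_X\phi\ge k$. In particular, if $\phi$ is analytic near one point of $X$, all its derivatives have nonnegative order.

**Lemma 4.1.** *Let $\phi=U/\Delta^\lambda$ and $x_0\in\mathbb R^n$.*

1. *If $\operatorname{ord}_X\phi\ge0$ for every flat $X$ containing $x_0$, then $\phi$ is bounded on $\Omega$ near $x_0$.*
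2. *If $x_0\in\mathcal P$ and $\operatorname{ord}_X\phi\ge0$ for the affine hull $X$ of every proper face containing $x_0$, then $\phi$ is bounded on $\operatorname{Int}\mathcal P$ near $x_0$.*

*Proof.* Suppose that $x^\nu\to x_0$ and $|\phi(x^\nu)|\to\infty$, with $x^\nu\in\Omega$ in the first case and $x^\nu\in\operatorname{Int}\mathcal P$ in the second. Since $\Delta>0$ on $\Omega$, we have $x_0\notin\Omega$. Call $i$ active if $s_i(x_0)=0$, and let $d$ be the rank of the active vectors.

After passing to a subsequence, we can list the active indices in a fixed order in which $|s_i(x^\nu)|$ is nondecreasing. For $1\le k\le d$, let $i_k$ be the first index in the list whose vector is not in the span of $a_{i_1},\dots,a_{i_{k-1}}$. Put $t_k=s_{i_k}$, complete $t_1,\dots,t_d$ to affine coordinates $(t,y)$, and set $t_{d+1}=1$. Passing to a further subsequence, we may assume that each ratio $|t_k/t_{k+1}|$ is at most $1$ at $x^\nu$ and converges.

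The *level* of an active index $i$ is the least $k$ such that $a_i$ lies in the span of $a_{i_1},\dots,a_{i_k}$. An index of level $k$ does not precede $i_k$, so $|s_i|\ge|t_k|$ along the sequence. Let $n_k$ be the number of indices of level $k$, and put $\beta_k=2(n_k-1)$. Complete $\{i_1,\dots,i_d\}$ by inactive indices to a set $K$ with $\det A_K\neq0$. This one term of (4) gives a constant $c>0$ such that, along the sequence,

$$\Delta\ge c\prod_{k=1}^d|t_k|^{\beta_k}.\tag{5}$$

Let $X_k=\{t_1=\dots=t_k=0\}$. It is a flat through $x_0$, and $I(X_k)$ consists of the active indices of level at most $k$. Any $K$ with $\det A_K\ne0$ contains at most $k$ of these. By (4),

$$\operatorname{ord}_{X_k}\Delta\ge\beta_1+\dots+\beta_k.\tag{6}$$

Consider a monomial $t^\gamma y^\epsilon$ of $U$, and put $e_k=\sum_{l\le k}(\gamma_l-\lambda\beta_l)$. By (5), its contribution to $|\phi(x^\nu)|$ is at most a constant times

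$$\prod_{k=1}^d|t_k|^{\gamma_k-\lambda\beta_k}=\prod_{k=1}^d\left|\frac{t_k}{t_{k+1}}\right|^{e_k}.$$

A factor whose ratio has a positive limit is bounded. If $\operatorname{ord}_{X_k}\phi\ge0$, then (6) gives $e_k\ge0$, and the $k$th factor is again bounded. This yields a contradiction in the first case.

In the second case it remains to show that $X_k$ is the affine hull of a face whenever $t_k/t_{k+1}\to0$. Let $\hat x^\nu\in X_k$ be obtained from $x^\nu$ by replacing $t_1,\dots,t_k$ by zero. This changes each slack by $O(t_k)$. For $i\notin I(X_k)$, the slack $s_i(x^\nu)$ is at least a positive constant times $t_{k+1}$. Hence $s_i(\hat x^\nu)>0$ for large $\nu$, and $X_k^\circ$ meets $\mathcal P$. So $X_k$ is the affine hull of the face $\mathcal P\cap X_k$, which contains $x_0$. ■

Let $\bar\chi_A$ be the supremum of the Euclidean operator norms $\|A(A^TWA)^{-1}A^TW\|$ over all positive diagonal matrices $W$. This number is finite [Stewart, 1989; Todd, 1990].

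**Theorem 4.1.** *For every $A$ of rank $n$ with nonzero rows and every $b$, the maps $G$ and $N$ extend to $C^{1,1}$ maps on $\mathbb R^n$. Moreover, for all $x,\tilde x\in\mathbb R^n$,*

$$|A(N(x)-N(\tilde x))|\le\sqrt m\,\bar\chi_A\,|A(x-\tilde x)|.$$

*Proof.* Let $\phi$ be an entry of $G$ or $N$, and let $X$ be a flat. By (2), $\phi$ is the sum of a rational function analytic near $X^\circ$ and a rational function of order at least two along $X$. So $\phi$ and its first and second derivatives have nonnegative order along every flat. By Lemma 4.1 and compactness, they are bounded on the intersection of $\Omega$ with any ball.

Let $\Sigma$ be the union of the flats of codimension at least two. Hyperplanes are nondegenerate flats, so $\phi$ extends analytically to $\mathbb R^n\setminus\Sigma$, where the same bounds hold. The pairs of points of a ball whose joining segment avoids $\Sigma$ are dense among all pairs. It follows that $\phi$ and $D\phi$ have Lipschitz extensions to the ball. The inequality

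$$|\phi(\tilde x)-\phi(x)-D\phi(x)(\tilde x-x)|\le \mathrm{const}\,|\tilde x-x|^2$$

also passes to all pairs. Thus $\phi$ is $C^{1,1}$.

For $x\in\Omega$ put $p=D_x^{-1}AN$. This is the orthogonal projection of $e=(1,\dots,1)^T$ onto the image of $D_x^{-1}A$, so $|2p-e|=|e|=\sqrt m$. Differentiating $HN=g$ in a direction $v$ gives

$$H\,DN(x)v=\sum_{i=1}^m(2p_i-1)\frac{a_i\,a_i^Tv}{s_i^2}.$$

Hence $A\,DN(x)v=AGA^TD_x^{-2}\operatorname{Diag}(2p-e)Av$, whose norm is at most $\sqrt m\,\bar\chi_A|Av|$. By continuity this bound holds everywhere, and we integrate it along a segment. ■

## 5. Higher Derivatives and Analyticity

Further smoothness requires the homogeneous terms in (3) to be polynomials. The following lemma excludes this for the tied part, unless the coefficient vanishes.

**Lemma 5.1.** *Let $\alpha_i$ be finitely many nonzero vectors spanning $\mathbb R^p$, each lying in the span of those not parallel to it. Put $s_i(u)=\alpha_i^Tu$ and $H(u)=\sum\alpha_i\alpha_i^T/s_i(u)^2$. Let $\ell(u)$ be either a constant real vector, or $Su$ with $S$ symmetric positive semidefinite. If $q(u)=H(u)^{-1}\ell(u)$ is a polynomial map, then $\ell=0$.*

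*Proof.* The hypothesis excludes $p=1$. We first treat $p=2$. Collecting parallel vectors, we write

$$H=\sum_{i=1}^\kappa m_i\frac{\alpha_i\alpha_i^T}{s_i^2},\qquad g=Hu=\sum_{i=1}^\kappa m_i\frac{\alpha_i}{s_i},\qquad M=\sum_{i=1}^\kappa m_i,$$

with $\kappa\ge3$ pairwise nonparallel vectors. The binary form

$$\det H\prod_i s_i^2=\sum_{i<j}m_im_j\det(\alpha_i,\alpha_j)^2\prod_{l\ne i,j}s_l^2$$

has degree $2\kappa-4>0$. It is positive on $\mathbb R^2\setminus\{0\}$, because at most one $s_l$ vanishes at a nonzero point. It therefore has a zero $z\in\mathbb C^2$ whose real and imaginary parts are linearly independent.

No nonzero real linear form vanishes at $z$. So all $s_i(z)$ are nonzero, and $s_i(z)/s_j(z)$ is not real for $i\ne j$. The numbers $\overline{s_i(z)}/s_i(z)$ are thus distinct points of the unit circle, and

$$z^Tg(z)=M,\qquad |\bar z^Tg(z)|=\Big|\sum_i m_i\frac{\overline{s_i(z)}}{s_i(z)}\Big|<M.\tag{7}$$

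The $2\times2$ matrix $H(z)$ is singular, and its image contains $H(z)z=g(z)\ne0$. The rational identity $Hq=\ell$ holds at $z$, so $\ell(z)=\mu g(z)$ for some $\mu\in\mathbb C$.

For both kinds of $\ell$ we have $|z^T\ell(z)|\le|\bar z^T\ell(z)|$. This is an equality for a constant real vector. For $S=R^TR$ it is the inequality $|\sum(Rz)_k^2|\le\sum|(Rz)_k|^2$. Comparing with (7) gives $\mu=0$, so $\ell(z)=0$. Since the real and imaginary parts of $z$ span $\mathbb R^2$, we get $\ell=0$.

Now let $p$ be arbitrary. We have

$$\frac{(\alpha_i^Tq)^2}{s_i^2}\le q^THq=q^T\ell,$$

and the right side is locally bounded. Hence $\alpha_i^Tq=0$ on $\{s_i=0\}$.

Choose $p$ of the forms $s_i$ as coordinates. This replaces $S$ by a congruent matrix. Fix $k\le p$. By hypothesis, some $\alpha_i$ not parallel to the $k$th basis vector has a nonzero $k$th coordinate. It also has a nonzero $l$th coordinate for some $l\neq k$. On the coordinate plane $Y$ of the variables $u_k,u_l$, the forms $u_k$, $u_l$ and $s_i$ are pairwise nonproportional. Also $q(Y)\subset Y$, since $Y$ is an intersection of hyperplanes $\{s_j=0\}$.

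Take the $k$th and $l$th components of $Hq=\ell$. The forms vanishing identically on $Y$ do not contribute to them, so we may restrict these two equations to generic points of $Y$. We obtain the situation of the case $p=2$, for the nonzero restrictions $s_j|_Y$, the polynomial map $q|_Y$ and the right side $(\ell_k,\ell_l)|_Y$.

In the constant case we conclude that $\ell_k=0$. In the linear case we conclude that $S_{kk}=0$. Since $k$ is arbitrary and $S$ is positive semidefinite, $\ell=0$. ■

**Proposition 5.1.** *Let $F$ be a proper face.*

1. *If $N$ has an expansion of order two at $(0,y)\in\operatorname{ri}F$, then $\rho_0''(y)=0$.*
2. *If $F$ is degenerate, $N$ has no expansion of order three at $c_F$. Moreover, the set of points of $\operatorname{ri}F$ where it has one has empty interior in $\operatorname{ri}F$.*

*Proof.* The cone $\Gamma=\{u:s_i(u)>0,\ i\in I\}$ is open and nonempty. For $u\in\Gamma$ and small $\tau>0$, the point $(\tau u,y)$ lies in $\operatorname{Int}\mathcal P$. We compare powers of $\tau$ in (3) with those of a polynomial expansion.

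An expansion of order two forces $G_I(u)\rho_0(y)$ to agree with a polynomial on $\Gamma$, and hence as a rational function. By (1), $G''(u'')\rho_0''(y)$ is then a polynomial. Lemma 5.1 gives the first assertion.

Similarly, an expansion of order three forces $\rho_1(y)$ to lie in the vector space $\mathcal T$ of matrices $T$ for which $G_I(u)Tu$ is a polynomial. Suppose that $\rho_1(y_F)\in\mathcal T$. By Lemma 3.2, $G_I(u)S(c_F)u$ is a polynomial. Taking the $u''$ component and setting $u'=0$, we find that $G''(u'')S''u''$ is a polynomial. Lemma 5.1 gives $S''=0$, contrary to Lemma 3.2.

Thus $\rho_1(y_F)\notin\mathcal T$. Since $\rho_1$ is analytic on the connected set $\operatorname{ri}F$, it cannot map a nonempty open subset into $\mathcal T$. ■

We can now prove the main result.

**Theorem 5.1.** *Let $\mathcal P$ be compact with nonempty interior, and let $x_0\in\mathcal P$. The following are equivalent:*

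- (a) *every proper face containing $x_0$ is balanced;*
- (b) *$N$ is $C^{2,1}$ on a neighborhood of $x_0$ in $\mathcal P$;*
- (c) *$N$ is $C^2$ on a neighborhood of $x_0$ in $\mathcal P$.*

*The following are also equivalent:*

- (d) *$x_0$ is nondegenerate;*
- (e) *$N$ is real analytic on a neighborhood of $x_0$ in $\mathbb R^n$;*
- (f) *$N$ is $C^3$ on a neighborhood of $x_0$ in $\mathcal P$.*

*Proof.* Assume (a). Let $F$ be a proper face containing $x_0$, with affine hull $X$. Near a point of $\operatorname{ri}F$, formula (2) gives

$$N=\begin{pmatrix}u\\E^{-1}r_y\end{pmatrix}+LG_I(u)\rho_0(y)+O(|u|^3).$$

Lemma 3.1 gives $\rho_0''\equiv0$. By (1), the first two terms are therefore rational maps which are analytic near $\operatorname{ri}F$. The remainder has order at least three along $X$. So the third derivatives of $N$ have nonnegative order along $X$.

By the second part of Lemma 4.1, these derivatives are bounded on the intersection of $\operatorname{Int}\mathcal P$ with a ball about $x_0$. This set is convex, so the derivatives of order at most two are Lipschitz on it and extend to its closure. This proves (b), which implies (c).

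Assume (c), and let $F$ be a proper face containing $x_0$. Every neighborhood of $x_0$ contains a nonempty open subset of $\operatorname{ri}F$. By Proposition 5.1, $\rho_0''$ vanishes on such a subset, and by analyticity it vanishes on $\operatorname{ri}F$. Lemma 3.1 gives (a).

Proposition 3.1 shows that (d) implies (e), and (e) implies (f). If $x_0$ is degenerate, we apply the second part of Proposition 5.1 to the face having $x_0$ in its relative interior. It shows that (f) fails. ■

**Corollary 5.1.** *For a compact polytope $\mathcal P=\{x:Ax\ge b\}$ with nonempty interior, exactly one of the following holds.*

1. *Every vertex is nondegenerate, and $N$ is analytic on a neighborhood of $\mathcal P$.*
2. *Some vertex is degenerate, every proper face is balanced, and $N$ is $C^{2,1}$ but not $C^3$ on $\mathcal P$.*
3. *Some proper face is not balanced, and $N$ is $C^{1,1}$ but not $C^2$ on $\mathcal P$.*

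*If no inequality is redundant, the first case holds exactly when $\mathcal P$ is simple.*

*Proof.* The vertices of a degenerate face are degenerate, and nondegenerate faces are balanced. The alternative now follows from Theorems 4.1 and 5.1. Without redundancy, the constraint hyperplanes correspond to the facets, so a vertex is nondegenerate exactly when it lies on $n$ facets. ■

## 6. Linearization at the Singular Points

Setting $u=0$ in (2) gives $N=(0,E^{-1}\eta)$ on $\operatorname{ri}F$. This recovers the fact, due to Dedieu and Shub, that the zeros of $N$ in $\mathcal P$ are the analytic centers of the faces. A *linearization* at $c_F$ is a local diffeomorphism of $\mathbb R^n$ which sends $c_F$ to $0$ and carries $N$ to a linear vector field. At the analytic center of $\mathcal P$, the map $g$ is a linearization, because $Dg\,N=-g$. We now treat the boundary.

**Theorem 6.1.** *Let $F$ be any proper face of $\mathcal P$, of codimension $d$.*

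1. *There is a $C^{1,1}$ linearization at $c_F$ carrying $N$ to the field $(\xi,\eta)\mapsto(\xi,-\eta)$ on $\mathbb R^d\times\mathbb R^{n-d}$. Locally, it maps $\mathcal P$ onto its tangent cone $\overline\Gamma\times\mathbb R^{n-d}$.*
2. *The point $c_F$ is hyperbolic. The derivative $DN(c_F)$ equals $-\mathrm{id}$ on the vector space parallel to $F$, and $+\mathrm{id}$ on its orthogonal complement for the form $H_J(c_F)$.*
3. *If $F$ is nondegenerate, the linearization is analytic. If $F$ is degenerate, there is no $C^3$ linearization. If $F$ is a vertex which is not balanced, there is no $C^2$ linearization.*

*Proof.* Apply Theorem 4.1 to the linear forms $s_i$, $i\in I$, on $\mathbb R^d$. It shows that $G_I$ is $C^{1,1}$. For $c\in\mathbb R^d$ consider the affine scaling equation

$$\dot u=-G_I(u)c.\tag{8}$$

Since $G_I=O(|u|^2)$, its time-one map $\psi(u,c)$ is defined for $c$ in a bounded set and $u$ small, and $\psi(u,c)=u+O(|u|^2)$. The map $\psi$ is $C^{1,1}$ in $(u,c)$, by the variational equation and Gronwall's inequality.

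We have $\alpha_i^TG_I\alpha_i\le s_i^2$, because $H_I-\alpha_i\alpha_i^T/s_i^2$ is positive semidefinite. The Cauchy–Schwarz inequality then gives $|\dot s_i|\le|s_i|(c^TG_Ic)^{1/2}$ along (8). So the flow preserves the sign of each $s_i$, including the value zero. Off the hyperplanes, $\frac{d}{dt}g_I(u)=-H_I\dot u=c$, and therefore

$$g_I(\psi(u,c))=g_I(u)+c.\tag{9}$$

Recall that $g_J=(h,\eta)$. For $x=(u,y)$ near $c_F$ define

$$\xi(x)=\psi(u,h(x)),\qquad \Phi(x)=(\xi(x),\eta(x)).$$

Then $\Phi$ is $C^{1,1}$, $\Phi(c_F)=0$, and

$$D\Phi(c_F)=\begin{pmatrix}\mathrm{id}&0\\-C^T&-E\end{pmatrix}$$

is invertible. Thus $\Phi$ is a local diffeomorphism with a $C^{1,1}$ inverse. Preservation of the signs gives the assertion about the tangent cone.

By (9), $g(x)=(g_I(\xi(x)),\eta(x))$ on $\Omega$ near $c_F$. The identity $Dg\,N=-g$ now reads

$$-H_I(\xi)\,D\xi\,N=-g_I(\xi)=-H_I(\xi)\xi,\qquad D\eta\,N=-\eta .$$

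Hence $D\Phi\,N=(\xi,-\eta)$ there, and by continuity on a full neighborhood of $c_F$. This proves the first assertion.

It follows that $DN(c_F)$ is $-\mathrm{id}$ on $\ker D\xi=\{u=0\}$ and $+\mathrm{id}$ on $\ker D\eta=\{C^Tu+Ey=0\}$. This is the second assertion.

If $F$ is nondegenerate, (8) is a polynomial equation, so $\Phi$ is analytic. Finally, let $\Psi$ be any $C^k$ linearization, with linear field $\Lambda$. Then $N=(D\Psi)^{-1}\Lambda\Psi$. The factor $(D\Psi)^{-1}$ has an expansion of order $k-1$ at $c_F$. The factor $\Psi$ has one of order $k$ and vanishes at $c_F$. So $N$ has an expansion of order $k$ at $c_F$. Proposition 5.1 excludes $k=3$ for a degenerate face. Together with Lemma 3.1, it excludes $k=2$ for a vertex which is not balanced. ■

## 7. Examples

A single triangle exhibits the three cases. With the description $x\ge0$, $y\ge0$, $x+y\le1$, used in [Dedieu & Shub, 2005], the field is analytic.

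Add the inequality $x+y\ge0$. The origin now has three tied indices, and $g_J(0)=(-1,-1)^T\neq0$. It is not balanced, so $N$ is $C^{1,1}$ and not $C^2$. Formula (3) displays the obstruction:

$$N(x,y)=\begin{pmatrix}x\\y\end{pmatrix}-\frac{(x+y)^2}{2(x^2+xy+y^2)}\begin{pmatrix}x^2\\y^2\end{pmatrix}+O(|(x,y)|^3).$$

Add also $x+y\ge-1$. The origin is still the only degenerate face, but now $g_J(0)=0$. The field is $C^{2,1}$ and not $C^3$ on the triangle, and

$$N(x,y)=\begin{pmatrix}x\\y\end{pmatrix}-\frac{2(x+y)^3}{x^2+xy+y^2}\begin{pmatrix}x^2\\y^2\end{pmatrix}+O(|(x,y)|^4).$$

In dimension three no redundancy is needed. Consider the pyramid

$$|x|\le z,\qquad |y|\le z,\qquad z\le1.$$

Its apex has four tied indices, and $g_J(0)=(0,0,-1)^T$. The field is $C^{1,1}$ and not $C^2$.

Now cut the pyramid by the two inequalities $2+z\pm4x\ge0$. All seven inequalities define facets. The vertices other than the origin are $(\pm\frac23,\pm\frac23,\frac23)$ and $(\pm\frac34,\pm1,1)$, and each lies on exactly three facets. So the origin is the only degenerate face. There,

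$$g_J(0)=(0,0,-1)^T+\tfrac12(4,0,1)^T+\tfrac12(-4,0,1)^T=0 .$$

On this polytope the field is $C^{2,1}$ and not $C^3$.

The Newton vector field of a product of polytopes is the product of their fields. Multiplying the last two examples by cubes, and taking a cube for the analytic case, we obtain all three cases of Corollary 5.1 without redundant inequalities in every dimension $n\ge3$.
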